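# THE ATTOUCH–BREZIS CONSTRAINT QUALIFICATION IN NONCONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel–Rockafellar duality theorem under the strong quasi-relative interior condition is extended to a class of programs $\inf\{f(x)+g(Ax)\}$ in which only $g$ is convex. The variable ranges over a complete metric space or a Fréchet space, $A$ is a continuous map into a barrelled space, $f$ and $g$ are lower semicontinuous, and a lower growth bound is assumed. Strong duality holds for the program and all its proximal perturbations, for every qualified $g$, if and only if the associated image sets have convex closures. The convex theorem is a special case. Applications are given to a class of nonconvex quadratic programs with infinitely many equality constraints and to the Monge problem with finitely many moment constraints.

**Key words.** constraint qualifications, nonconvex programming, duality theory, S-procedure

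**AMS subject classifications.** 49N15, 90C26, 90C46, 90C48

## 1. Introduction.

Programs with infinitely many equality constraints have no Slater point. In the convex case the usual remedy is the condition of Attouch and Brezis [1]: the feasible perturbations should generate a closed subspace. Gowda and Teboulle [9, Thm. 3.5] derived strong duality under this condition from Rockafellar's core condition. Later work relaxed the assumptions on the spaces [17], or used quasi-relative interiors [4] and closedness conditions [6], while retaining convexity.

Many nonconvex programs have an image set whose *closure* is convex. With a Slater point this is enough for strong duality; see, e.g., [10], [12], [16]. Without one it is not enough, even in finite dimensions [5], because nearly feasible points may be cheaper than all feasible points. Characterizations of strong duality for a single nonconvex program are available [8], but they involve its optimal value.

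We show that this obstacle disappears if the closure remains convex when a multiple of a fixed power of the distance to any point is added to the objective. Under completeness, semicontinuity and a lower growth bound, this property is necessary and sufficient for the conclusion of [9, Thm. 3.5] to hold for the whole family of perturbed objectives and all qualified $g$. For such a family, therefore, duality under Slater's condition already implies duality under the Attouch–Brezis condition. No linear structure on the decision space is needed, and neither feasibility nor primal attainment is assumed.

In § 2 we recall the convex theorem and introduce our conditions. In § 3 we prove the main result, Theorem 3.1, test its hypotheses on examples, and apply it to quadratic programs and to transport maps.

## 2. A constraint qualification for nonconvex programs.

All vector spaces are real. We write $\operatorname{co}$ for the convex hull, $\operatorname{cl}$ for the closure, and $\delta(\cdot\mid C)$ for the indicator function of $C$. For convex $C$, the relation $0\in\operatorname{sqri}C$ means that $\operatorname{cone}C=\{\lambda y:\lambda\ge0,\ y\in C\}$ is a closed subspace. The result to be extended is the following.

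**THEOREM 2.1** [9, Thm. 3.5 and Prop. 3.4]. *Let $X,Y$ be Banach spaces, let $A:X\to Y$ be continuous and linear, and let $f,g$ be proper, lower semicontinuous and convex. If*

$$0\in\operatorname{sqri}(\operatorname{dom}g-A\operatorname{dom}f),\tag{GCQ}$$

*then* $\inf_x\{f(x)+g(Ax)\}=\max_{y^*}\{-f^*(-A^*y^*)-g^*(y^*)\}$.

From now on we assume the following.

**(A1)** $X$ is Hausdorff and complete with respect to pseudometrics $d_1\le d_2\le\cdots$. A point $o\in X$ and an exponent $q\ge1$ are fixed.

**(A2)** $Y$ is a barrelled Hausdorff locally convex space, $A:X\to Y$ is continuous, and $f:X\to(-\infty,+\infty]$ is proper and lower semicontinuous.

**(A3)** For each $y^*\in Y^*$ there is a $k$ such that $f+\langle y^*,A(\cdot)\rangle+c\,d_k(\cdot,o)^q$ is bounded below for every $c>0$.

Condition (A1) covers complete metric spaces, with $d_k=d$, and Fréchet spaces, with $d_k$ given by increasing seminorms. The letter $g$ always denotes a proper, lower semicontinuous convex function on $Y$.

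Let $\mathcal H$ be the set of *proximal terms*

$$h=\sum_{k=1}^m c_k\,d_k(\cdot,z)^q,\qquad m\ge1,\quad c_k\ge0,\quad z\in X.$$

We call $z$ the center of $h$. In a metric space these are just the functions $c\,d(\cdot,z)^q$ with $c\ge0$. For $h\in\mathcal H$ consider

$$\inf_{x\in X}\{f(x)+h(x)+g(Ax)\},\tag{P$_h$}$$

$$\sup_{y^*\in Y^*}\Big\{\inf_{x\in X}\big[f(x)+h(x)+\langle y^*,Ax\rangle\big]-g^*(y^*)\Big\}.\tag{D$_h$}$$

For $h=0$ we write (P) and (D). If $A$ is linear, (D) is the dual problem of Theorem 2.1. Weak duality, $\sup(\mathrm D_h)\le\inf(\mathrm P_h)$, always holds. The notation $\max(\mathrm D_h)$ indicates attainment, which is trivial when the value is $-\infty$.

The *image set* of a function $F$ on $X$ is

$$E(F):=\{(Ax,r)\in Y\times\mathbb R: x\in X,\ F(x)\le r\}.$$

Our substitute for convexity of $f$ and linearity of $A$ is

$$\operatorname{cl}E(f+h)\ \text{ is convex for every }h\in\mathcal H.\tag{CC}$$

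To state the constraint qualification, put

$$K_{k,n}:=\{y-Ax: f(x)+g(y)\le n,\ d_k(x,o)\le n\},\qquad K:=\bigcap_k\bigcup_n\operatorname{cl}K_{k,n}.$$

The set $K$ lies between $\operatorname{dom}g-A\operatorname{dom}f$ and its closure. We require a barrelled linear subspace $M$ of $Y$ such that

$$\operatorname{dom}g-A\operatorname{dom}f\ \subset\ M\ \subset\ \operatorname{cone}(\operatorname{co}K).\tag{Q}$$

**PROPOSITION 2.1.** *Condition* (Q) *holds in each of the following cases*:

(i) *$Y$ is a Fréchet space and $0\in\operatorname{sqri}(\operatorname{dom}g-\operatorname{co}A(\operatorname{dom}f))$.*

(ii) *$g$ is finite and continuous at some point of $\operatorname{co}A(\operatorname{dom}f)$.*

*Proof.* The set $\operatorname{dom}g-\operatorname{co}A(\operatorname{dom}f)$ is contained in $\operatorname{co}K$. Let $M$ be the cone it generates. In case (i), $M$ is a Fréchet space and hence barrelled. In case (ii), $M=Y$. □

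In particular, (GCQ) implies (Q) in the setting of Theorem 2.1.

## 3. Strong duality for nonconvex programs.

We first treat a general map $A$ and then verify (CC) for two classes of nonconvex programs.

### 3.1. *A* is a continuous map.

In Propositions 3.1–3.3 we fix $g$ and assume (CC) and (Q). The function

$$\Phi(x,u):=f(x)+g(Ax+u)$$

is lower semicontinuous on $X\times Y$ and equals $+\infty$ when $u\notin M$. For $h\in\mathcal H$, let $v_h:Y\to[-\infty,+\infty]$ be the lower semicontinuous hull of $u\mapsto\inf_x\{\Phi(x,u)+h(x)\}$. Its epigraph is the closure of

$$\{(y-y',\,s+r):(y,s)\in\operatorname{epi}g,\ (y',r)\in E(f+h)\},$$

so $v_h$ is convex by (CC). Clearly $v_h(0)\le\inf(\mathrm P_h)$. The main task is to reverse this inequality.

Below, *neighborhood* means neighborhood of $0$ in $M$. By the definition of $v_h$, if $v_h(0)<\alpha$, then every neighborhood contains a $u$ such that $\Phi(x,u)+h(x)<\alpha$ for some $x$.

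Fix $y_0^*\in\operatorname{dom}g^*$, let $k_0$ be the index that (A3) gives for $y_0^*$, and put $U_0:=\{u\in M:|\langle y_0^*,u\rangle|\le1\}$. We have

$$\Phi(x,u)\ge f(x)+\langle y_0^*,Ax+u\rangle-g^*(y_0^*),\qquad d_k(x,o)^q\le2^q\big(d_k(x,z)^q+d_k(z,o)^q\big).$$

Hence, for all $k\ge k_0$ and $c,R>0$, there is a $C\ge0$ such that

$$\Phi(x,u)\ge-C-c\,d_k(x,z)^q\qquad\text{whenever }x\in X,\ u\in U_0,\ d_k(z,o)\le R.\tag{3.1}$$

**PROPOSITION 3.1.** *Let $h\in\mathcal H$ and $\alpha\in\mathbb R$.*

(i) *There are a balanced neighborhood $V$ and a real $\beta$ such that $v_h\le\beta$ on $V$.*

(ii) *For any such $V$ and $\beta$, if $\lambda>0$, $u\in\lambda V$ and $\Phi(x,u)+h(x)\le\alpha$, then*

$$v_h(0)\le\frac{\alpha+\lambda\beta}{1+\lambda}.$$

(iii) *If $v_h(0)<\alpha$ and $k\ge k_0$, there is an $R$ with the following property: for every neighborhood $U$, some pair $(x,u)$ satisfies $u\in U$, $d_k(x,o)\le R$ and $\Phi(x,u)+h(x)<\alpha$.*

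*Proof.* (i) Let $m$ be the largest index occurring in $h$. Then $h$ is bounded on $d_m$-bounded sets, so $v_h$ is bounded above on each $\operatorname{cl}K_{m,n}$. Thus $v_h<+\infty$ on $K$, and by convexity on $\operatorname{co}K$.

By (Q), every nonzero element of $M$ has a positive multiple in $\operatorname{co}K$. Applying this to two opposite vectors gives $0\in\operatorname{co}K$. If $M=\{0\}$, this follows instead from the first inclusion in (Q). Choose a real $\beta>v_h(0)$. The set

$$V:=\{u\in M:v_h(u)\le\beta,\ v_h(-u)\le\beta\}$$

is closed in $M$, convex, balanced and absorbing in $M$. Since $M$ is barrelled, $V$ is a neighborhood.

(ii) The points $(u,\alpha)$ and $(-u/\lambda,\beta)$ lie in $\operatorname{epi}v_h$. Combine them with weights $1/(1+\lambda)$ and $\lambda/(1+\lambda)$.

(iii) Let $z$ be the center of $h$ and put $\rho:=d_k(\cdot,z)^q$. Take $V,\beta$ from (i) for $h+\rho$. Choose $\alpha'\in(v_h(0),\alpha)$ and then $\lambda>0$ with $(\alpha'+\lambda\beta)/(1+\lambda)<\alpha$. There is a pair $(x',u')$ with $u'\in\lambda V$ and $\Phi(x',u')+h(x')<\alpha'$. For a sufficiently small $c\in(0,1]$ this inequality persists with $h+c\rho$ in place of $h$. Since $v_{h+c\rho}\le v_{h+\rho}\le\beta$ on $V$, part (ii) gives $v_{h+c\rho}(0)<\alpha$.

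Consequently, for every $U$ there is a pair $(x,u)$ with $u\in U\cap U_0$ and

$$\Phi(x,u)+h(x)+c\rho(x)<\alpha.$$

By (3.1) with $c/2$ in place of $c$, we get $(c/2)\rho(x)<\alpha+C$, where $C$ does not depend on $U$. This bounds $d_k(x,o)$. □

The next proposition says that a small violation of the constraint can be made arbitrarily small by a short and inexpensive move.

**PROPOSITION 3.2.** *Let $k\ge k_0$, $R>0$ and $\varepsilon\in(0,1]$. There is a neighborhood $W=W(k,R,\varepsilon)$ with the following property. Suppose that*

$$d_k(z,o)\le R,\qquad u\in W,\qquad\Phi(z,u)\le\alpha\le R.\tag{3.2}$$

*Then there is an $R'$ such that, for every neighborhood $U$, some pair $(z',u')$ satisfies*

$$u'\in U,\qquad d_k(z',z)\le\varepsilon,\qquad d_{k+1}(z',o)\le R',\qquad\Phi(z',u')<\alpha+\varepsilon.$$

*Proof.* Let $C$ be the constant in (3.1) for $k$, $R$ and $c=1$. Choose $\gamma>1$ with $(\gamma-1)\varepsilon^q\ge R+1+C$, and put $h_z:=\gamma\,d_k(\cdot,z)^q$. When $d_k(z,o)\le R$, we have

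$$h_z\le2^q\gamma\,d_k(\cdot,o)^q+2^q\gamma R^q.$$

Proposition 3.1(i), applied to the first term on the right, gives $V$ and $\beta$, *independent of $z$*, such that $v_{h_z}\le\beta$ on $V$. Choose $\lambda>0$ with $\lambda(|\beta|+C)<\varepsilon$, and set $W:=U_0\cap\lambda V$.

Assume (3.2). Taking $x=z$ in (3.1) shows that $\alpha\ge-C$. Since $h_z(z)=0$, Proposition 3.1(ii) yields

$$v_{h_z}(0)\le\alpha+\frac{\lambda(\beta-\alpha)}{1+\lambda}<\alpha+\varepsilon.$$

Now use Proposition 3.1(iii) with index $k+1$. It gives an $R'$ and, for every $U$, a pair with $u'\in U\cap U_0$, $d_{k+1}(z',o)\le R'$ and

$$\Phi(z',u')+\gamma\,d_k(z',z)^q<\alpha+\varepsilon.$$

By (3.1), $(\gamma-1)\,d_k(z',z)^q<R+1+C$. Hence $d_k(z',z)\le\varepsilon$. □

Completeness now removes the violation altogether.

**PROPOSITION 3.3.** *Let $k\ge k_0$, $R>0$ and $\varepsilon\in(0,1]$. There is a neighborhood $W$ such that, whenever* (3.2) *holds, some $x\in X$ satisfies*

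$$d_k(x,z)\le\varepsilon,\qquad\Phi(x,0)\le\alpha+\varepsilon.$$

*Proof.* For $j\ge0$ put $\varepsilon_j:=2^{-j-1}\varepsilon$. Let $R_0:=R+1$ and $W:=W(k,R_0,\varepsilon_0)$. Given (3.2), put $(z_0,u_0):=(z,u)$ and $\alpha_j:=\alpha+\sum_{i<j}\varepsilon_i$, so that $\alpha_j\le R+1$.

Suppose that $R_j\ge R+1$ and $(z_j,u_j)$ satisfy

$$d_{k+j}(z_j,o)\le R_j,\qquad u_j\in W(k+j,R_j,\varepsilon_j),\qquad\Phi(z_j,u_j)\le\alpha_j.$$

Proposition 3.2 supplies a bound $R_{j+1}$, which we may take to be at least $R+1$. This bound does not depend on $U$, so we may then choose $U=W(k+j+1,R_{j+1},\varepsilon_{j+1})$. We obtain a pair $(z_{j+1},u_{j+1})$ that continues the induction and satisfies $d_{k+j}(z_{j+1},z_j)\le\varepsilon_j$.

The pseudometrics increase, so $(z_j)$ is Cauchy for each of them. Its limit $x$ satisfies $d_{k+j}(z_j,x)\le2^{-j}\varepsilon$. In particular, $d_k(z,x)\le\varepsilon$.

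For any $j$ and any neighborhood $U$, Proposition 3.2 at stage $j$ also gives a pair $(z',u')$ with

$$u'\in U,\qquad d_{k+j}(z',x)\le2^{1-j}\varepsilon,\qquad\Phi(z',u')<\alpha+\varepsilon.$$

Thus $(x,0)$ lies in the closure of $\{\Phi\le\alpha+\varepsilon\}$. This set is closed, and the proof is complete. □

We can now prove the main result.

**THEOREM 3.1.** *Assume* (A1)–(A3). *The following statements are equivalent.*

(a) *Condition* (CC) *holds.*

(b) $\inf(\mathrm P_h)=\sup(\mathrm D_h)$ *for every $h\in\mathcal H$ and every $g$ that is finite and continuous at some point of $\operatorname{co}A(\operatorname{dom}f)$.*

(c) $\inf(\mathrm P_h)=\max(\mathrm D_h)<+\infty$ *for every $h\in\mathcal H$ and every $g$ that satisfies* (Q).

*In particular,* (CC) *and* (Q) *imply that* (P) *is feasible and that* $\inf(\mathrm P)=\max(\mathrm D)$.

*Proof.* (a)⇒(c). Fix $h$. By Proposition 3.1(i), $v_h(0)<+\infty$. Let $\alpha>v_h(0)$ be real and let $\eta\in(0,1]$. Take $k\ge k_0$ at least as large as every index in $h$. Let $R>\max\{0,\alpha\}$ be a bound as in Proposition 3.1(iii). Choose $\varepsilon\in(0,\eta]$ so that

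$$|h(x)-h(z)|\le\eta\qquad\text{whenever }d_k(z,o)\le R\text{ and }d_k(x,z)\le\varepsilon.$$

Let $W$ be given by Proposition 3.3. There is a pair $(z,u)$ with $u\in W$, $d_k(z,o)\le R$ and $\Phi(z,u)<\alpha-h(z)\le R$. Proposition 3.3, at the level $\alpha-h(z)$, gives an $x$ with

$$\Phi(x,0)+h(x)\le\alpha+2\eta.$$

Since $\alpha$ and $\eta$ were arbitrary, $\inf(\mathrm P_h)=v_h(0)$.

If this value is $-\infty$, weak duality finishes the argument. Otherwise the restriction of $v_h$ to $M$ is convex, finite at $0$ and bounded above near $0$. It therefore has a continuous subgradient at $0$, which extends to some $y^*\in Y^*$ by the Hahn–Banach theorem. For $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$ we have $y-Ax\in M$, and so

$$f(x)+h(x)+g(y)\ge v_h(y-Ax)\ge v_h(0)+\langle y^*,y-Ax\rangle.$$

Rearranging and taking the infimum over $x$ and $y$ shows that the dual objective at $y^*$ is at least $v_h(0)$. Weak duality gives (c).

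(c)⇒(b). This follows from Proposition 2.1(ii).

(b)⇒(a). Let $(y,r)\in\operatorname{co}E(f+h)$, and let $N$ be a closed convex neighborhood of $y$ in $Y$. The function $g=\delta(\cdot\mid N)$ is admissible in (b). For every $y^*$,

$$\inf_x[f(x)+h(x)+\langle y^*,Ax\rangle]\le r+\langle y^*,y\rangle\le r+g^*(y^*).$$

Hence $\inf(\mathrm P_h)=\sup(\mathrm D_h)\le r$. Since $N$ is arbitrary, $(y,r)\in\operatorname{cl}E(f+h)$. Thus this closure contains $\operatorname{co}E(f+h)$ and is convex. □

**COROLLARY 3.1.** *Let $X$ be a Fréchet space and $Y$ a barrelled Hausdorff locally convex space. Let $A$ be continuous and linear, and let $f$ be proper, lower semicontinuous and convex. Then* (Q) *implies* $\inf(\mathrm P)=\max(\mathrm D)$.

*Proof.* Use seminorms in (A1) and take $q=2$. Since $f$ has a continuous affine minorant, (A3) holds. Each $f+h$ is convex, so each $E(f+h)$ is convex. □

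Corollary 3.1 contains Theorem 2.1 and its Fréchet space version. We claim no novelty for this convex case; see Zălinescu [17, § 2.7]. The implication (a)⇒(b) is also essentially the classical separation argument. To our knowledge, the new step is (a)⇒(c).

Proposition 3.3 is a nonconvex counterpart of the theorem of Robinson [14] and Ursescu [15], from which we have taken the scheme of a barrel argument followed by successive corrections. The use of distance terms to force convergence comes from the variational principles of Ekeland [7] and of Borwein and Preiss [3].

The equivalence in Theorem 3.1 concerns the family $f+\mathcal H$. We do not assert that strong duality for $f$ alone implies (CC). The following example shows that the proximal terms, the growth bound and completeness are all needed.

*Example* 3.1. Let $Y=\mathbb R$ and $q=2$. Condition (Q) holds in each of the following cases.

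(i) Let $X=[-1,1]$ with the discrete metric and $Ax=x$. Let $f(0)=1$, $f=0$ elsewhere, and $g=\delta(\cdot\mid\{0\})$. Then (A1)–(A3) hold and $\operatorname{cl}E(f)$ is convex, but $\inf(\mathrm P)=1$ and $\max(\mathrm D)=0$. So it does not suffice to impose (CC) for $h=0$ only.

(ii) Let $X=[-1,1]\times\mathbb N$ with the discrete metric and $A(s,n)=s$. Let $f(s,n)=-n$ for $s\ne0$, let $f(0,n)=0$, and take the same $g$. Then $\operatorname{cl}E(f+h)=[-1,1]\times\mathbb R$ for all $h$. Only (A3) fails, and $\inf(\mathrm P)=0$ while $\sup(\mathrm D)=-\infty$.

(iii) Let $X=\mathbb Q$ with the usual metric, $Ax=x$, $f=0$ and $g=\delta(\cdot\mid\{\sqrt2\})$. Only completeness fails, and (P) is infeasible.

### 3.2. *A* is a quadratic map.

Let $X=H$ be a Hilbert space and $Y$ a Banach space, and let

$$Ax=Lx+B(x,x),\qquad f(x)=\langle l,x\rangle+b(x,x).$$

Here $l\in H$, the operator $L:H\to Y$ is bounded and linear, and $B:H\times H\to Y$ and $b:H\times H\to\mathbb R$ are bounded, symmetric and bilinear. No sign condition is imposed.

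**DEFINITION 3.1.** An *escaping sequence* for $e\in H$ is a weakly null sequence $(e_n)$ such that

$$\|e_n\|\to\|e\|,\qquad B(e_n,e_n)\to B(e,e),\qquad\limsup_n b(e_n,e_n)\le b(e,e).$$

For instance, if $B$ and $b$ are invariant under a unilateral shift $S$, then $(S^ne)$ is escaping.

**THEOREM 3.2.** *Suppose that every $e\in H$ has an escaping sequence for which, in the norm of $Y$,*

$$Le_n\to0\quad\text{and}\quad B(x,e_n)\to0\quad\text{for all }x\in H.\tag{3.3}$$

*If $0\in\operatorname{sqri}(\operatorname{dom}g-\operatorname{co}A(H))$, then* $\inf(\mathrm P)=\max(\mathrm D)<+\infty$.

*Proof.* Take the norm metric and $q=4$. Then (A1)–(A3) hold, and (Q) holds by Proposition 2.1(i). It remains to check (CC).

Let $x_0,x_1\in H$ and $\lambda\in[0,1]$. Put $x_\lambda=(1-\lambda)x_0+\lambda x_1$ and $e=x_1-x_0$, and define

$$w_n:=x_\lambda+\sqrt{\lambda(1-\lambda)}\;e_n.$$

Expanding and using (3.3), we get

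$$Aw_n\to Ax_\lambda+\lambda(1-\lambda)B(e,e)=(1-\lambda)Ax_0+\lambda Ax_1.$$

Since $(e_n)$ is weakly null, the same expansion gives $\limsup f(w_n)\le(1-\lambda)f(x_0)+\lambda f(x_1)$ and, for every $z\in H$,

$$\|w_n-z\|^2\to(1-\lambda)\|x_0-z\|^2+\lambda\|x_1-z\|^2.$$

By convexity of $t\mapsto t^2$, it follows that for $h=c\|\cdot-z\|^4$,

$$\limsup_n\,(f+h)(w_n)\le(1-\lambda)(f+h)(x_0)+\lambda(f+h)(x_1).$$

Hence every convex combination of two points of $E(f+h)$ lies in $\operatorname{cl}E(f+h)$. This proves (CC), and Theorem 3.1 applies. □

Condition (3.3) is automatic when every bounded operator from $H$ to $Y$ is compact. By Pitt's theorem this includes $Y=\ell_r$ with $1\le r<2$. In that situation escaping sequences characterize strong duality, provided a norm constraint and finitely many linear constraints may be added.

**COROLLARY 3.2.** *Suppose that every bounded operator from $H$ to $Y$ is compact, and fix $B$ and $b$. The following are equivalent.*

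(i) *Every $e\in H$ has an escaping sequence.*

(ii) *For every $m\ge0$, every $l\in H$ and every bounded linear $L:H\to Y\times\mathbb R\times\mathbb R^m$, the data*

$$Ax=Lx+(B(x,x),\|x\|^2,0),\qquad f(x)=\langle l,x\rangle+b(x,x)$$

*satisfy* $\inf(\mathrm P)=\max(\mathrm D)$ *whenever* $0\in\operatorname{sqri}(\operatorname{dom}g-\operatorname{co}A(H))$.

*Proof.* An escaping sequence for $B$ is also escaping for the enlarged bilinear map. So (i) implies (ii) by Theorem 3.2.

Assume (ii), fix $e$, and suppose that $e_1,\dots,e_{n-1}$ have been chosen. Take

$$Ax=\big(B(x,x),\|x\|^2,\langle x,e_1\rangle,\dots,\langle x,e_{n-1}\rangle\big),\qquad f(x)=b(x,x).$$

The argument for (b)⇒(a) in Theorem 3.1, with $h=0$, shows that the midpoint of $(Ae,f(e))$ and $(A(-e),f(-e))$ lies in $\operatorname{cl}E(f)$. Hence there is an $e_n$ such that $Ae_n$ is within $1/n$ of $(B(e,e),\|e\|^2,0,\dots,0)$ in each component and $b(e_n,e_n)\le b(e,e)+1/n$.

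The resulting sequence is bounded, and $\langle e_n,e_j\rangle\to0$ for each $j$. It lies in the closed span of the $e_j$, so it is weakly null. It is therefore escaping. □

Convexifying a quadratic image by shifts is the idea behind the S-procedure of Megretski and Treil [12] and Yakubovich [16]; see also Matveev [11]. The first two papers treat finitely many inequalities. Theorem 3.2 permits equality constraints with values in a Banach space. Vanishing conditions like (3.3) are used to solve bilinear equations exactly in the theory of dual algebras [2].

*Example* 3.2. Let $H$ be the Hardy space $H^2$ of the unit circle, regarded as a real Hilbert space. Let $I_1,J_1,I_2,J_2,\dots$ be disjoint arcs with $|I_k|=|J_k|>0$, and define $A:H\to\ell_1$ by

$$Ax=\Big(\int_{I_k}|x|^2-\int_{J_k}|x|^2\Big)_{k\ge1}.$$

The map $A$ is onto. Indeed, for $y\in\ell_1$ take the outer function with

$$|x|^2=1+\sum_k|I_k|^{-1}\big(y_k^+\chi_{I_k}+y_k^-\chi_{J_k}\big).$$

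Multiplication by $\zeta^n$, where $\zeta$ is the variable on the circle, gives escaping sequences for $B$ and for $b(x,x)=\|x\|^2$. Hence, for all $x_0\in H$ and $y\in\ell_1$,

$$\inf\{\|x-x_0\|^2:Ax=y\}=\max_{\eta\in\ell_\infty}\ \inf_{x\in H}\{\|x-x_0\|^2+\langle\eta,Ax-y\rangle\}.$$

For $x_0=0$ and $y=(1,0,0,\dots)$ the infimum is $1$. It is not attained, since a nonzero $H^2$ function cannot vanish off $I_1$.

*Example* 3.3. The hypotheses of Theorem 3.2 do not force $E(f)$ itself to be convex. Let $H=\ell_2$, with unit vectors $\mathbf 1_j$. Let $a_1=1$, and let $(a_j)_{j\ge2}$ be dense in $(-1,1)$. Put

$$Ax=\Big(x_1,\sum_ja_jx_j^2\Big),\qquad f(x)=\|x\|^2.$$

For $e\ne0$, choose $j_n\to\infty$ with $a_{j_n}\to\sum_ja_je_j^2/\|e\|^2$. Then $(\|e\|\mathbf 1_{j_n})$ is escaping, and (3.3) is automatic. The points $(\pm1,1,1)$ lie in $E(f)$, but their midpoint does not.

*Example* 3.4. The strong quasi-relative interior cannot be replaced by the quasi-relative interior or the intrinsic core, even when the convexified program has no gap. Let $H=\ell_2$, $Y=\ell_2\times\mathbb R$, and

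$$Ax=\big((x_j/j)_j,\ \|x\|^2\big),\qquad f=0,\qquad g(y,t)=\delta(y\mid\{0\})+|t-1|.$$

The sequences $(\|e\|\mathbf 1_n)$ are escaping and satisfy (3.3). The set $\operatorname{dom}g-\operatorname{co}A(H)$ is a dense subspace of $Y$. Only $x=0$ is feasible, so $\inf(\mathrm P)=1$. However, $(0,1)$ is the midpoint of $A\mathbf 1_1$ and $A(-\mathbf 1_1)$. Hence $\max(\mathrm D)=0$, which is also the minimum of $g$ over $\operatorname{co}A(H)$.

### 3.3. *X* is a space of transport maps.

In our last application $X$ has no linear structure. Let $\mu$ and $\nu$ be Borel probability measures on Polish spaces $\Omega$ and $\Omega'$, with $\mu$ nonatomic. Let $X$ be the set of Borel maps $T:\Omega\to\Omega'$ that carry $\mu$ to $\nu$, modulo null sets. For bounded continuous functions $\kappa:\Omega\times\Omega'\to\mathbb R$ and $a:\Omega\times\Omega'\to\mathbb R^m$, put

$$f(T)=\int\kappa(s,Ts)\,d\mu,\qquad AT=\int a(s,Ts)\,d\mu.$$

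**COROLLARY 3.3.** *If $y$ lies in the relative interior of $\operatorname{co}A(X)$, then $y\in A(X)$ and*

$$\inf\{f(T):AT=y\}=\max_{\eta\in\mathbb R^m}\ \inf_{T\in X}\{f(T)+\langle\eta,AT-y\rangle\}.$$

*Proof.* Let $d'\le1$ be a complete compatible metric on $\Omega'$. Put $d(T,S)=\int d'(Ts,Ss)\,d\mu$ and $q=1$. This metrizes convergence in measure, which preserves the image measure, so (A1)–(A3) hold. Proposition 2.1(i) gives (Q) for $g=\delta(\cdot\mid\{y\})$.

To check (CC), fix $h=c\,d(\cdot,Z)$, maps $T_0,T_1\in X$ and $\lambda\in[0,1]$. Put

$$\psi(s,t):=\big(a(s,t),\ \kappa(s,t)+c\,d'(t,Zs)\big).$$

Partition $\Omega'$ into countably many Borel sets $B_j$ of diameter at most $1/n$. By Lyapunov's convexity theorem, each set $T_0^{-1}B_i\cap T_1^{-1}B_j$ has a subset carrying the fraction $\lambda$ of its measure and of the integrals of $\psi(s,T_0s)$ and $\psi(s,T_1s)$ over it. Let $S_n$ equal $T_1$ on the union of these subsets and $T_0$ elsewhere. Then $\mu(S_n^{-1}B_j)=\nu(B_j)$ for all $j$, and

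$$\int\psi(s,S_ns)\,d\mu=(1-\lambda)\int\psi(s,T_0s)\,d\mu+\lambda\int\psi(s,T_1s)\,d\mu.$$

Since $\mu$ is nonatomic, there is a map $S_n'\in X$ that sends $S_n^{-1}B_j$ into $B_j$ for every $j$. Thus $d'(S_n's,S_ns)\le1/n$, while $S_ns\in\{T_0s,T_1s\}$. The function $\psi$ is bounded and continuous in $t$. By dominated convergence, $\int\psi(s,S_n's)\,d\mu$ tends to the right-hand side above. This proves (CC), and Theorem 3.1 applies. □

Pratelli [13] proved that, for a nonatomic $\mu$ and a continuous nonnegative cost, the infimum over transport maps equals the minimum over transport plans. After adding a constant, this applies to the cost $\kappa+\langle\eta,a\rangle$. Together with weak duality for plans, Corollary 3.3 shows that the equality of the two values survives finitely many moment constraints at relative interior levels.
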